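\documentclass[11pt,leqno,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}

\title{A Counting Proof for the Adversarial-Order\\ Secretary Problem with a Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaplan, Naori and Raz introduced a secretary problem in which an adversary fixes $n+h$ values, a random $h$ of them are shown in advance, and the other $n$ arrive in adversarial order. They showed that the best competitive-ratio is $h/(n+h-1)$ for $1\le h\le n-1$, and that for $h\ge n$ it tends to $1/2$ as $n$ grows. Their proof uses Ramsey's theorem for the upper bound, and an induction on conditional expectations for the lower bound. We give a short, self-contained proof that uses neither. Our hard instances are windows of consecutive powers of a large number, and the bound $h/(n+h-1)$, for all randomized algorithms, follows by counting the possible samples.

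We also show that for $h\ge n\ge 2$ the best ratio lies between $\frac12+\frac1{24n}$ and $\frac12+\frac{2+\ln n}{2n}$. Hence the exponentially small error term stated in the arXiv version of their paper is incorrect for $h\ge n\ge 7$.
\end{abstract}

\section{Introduction}

An online player who must pick one of $n$ adversarial values can guarantee very little if she knows nothing about them. The \emph{adversarial-order model with a sample} of Kaplan, Naori and Raz~\cite{KNR} gives her some experience to draw on. The adversary writes down $n+h$ values. The player studies a random $h$ of them, the \emph{history set}, and then faces the other $n$ in an order that the adversary controls. She is measured against the expected maximum of these $n$ values.

The main result of~\cite{KNR} says how much such a sample is worth. For $1\le h\le n-1$, the optimal competitive-ratio is exactly
\[
\frac{h}{n+h-1},
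\]
and it is achieved by accepting the first candidate who beats the whole history set. For $h\ge n$, a ratio of $1/2$ is achievable, and no algorithm exceeds $1/2+o(1)$ as $n\to\infty$. We give a simpler proof of this result, for the same algorithms and the same adversary.

The main simplification is in the upper bound $h/(n+h-1)$ (Theorem~\ref{thm:window}). The obstacle is that an algorithm sees numbers, and may learn more from them than their order. The proof in~\cite{KNR} uses Ramsey's theorem to find an infinite set of values on which the algorithm only makes comparisons, and then analyzes comparison-based algorithms. We show that there is no need to hide the numerical information. We take $n+h$ consecutive powers of a large number, with a random starting exponent. The history set may then reveal a great deal about the position of the maximum. Nevertheless, each history set lets a deterministic algorithm catch the maximum for at most one starting exponent. So it is enough to count history sets, and the count gives the exact constant.

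For the lower bound (Theorem~\ref{thm:short}), we replace the induction of~\cite{KNR} by a comparison of two explicit probabilities. The ratio $1/2$ for $h\ge n$ follows by conditioning (Theorem~\ref{thm:long}), and two kinds of instances show that it is asymptotically optimal (Theorem~\ref{thm:half}). These last two arguments are condensed forms of arguments in~\cite{KNR}.

One statement of~\cite{KNR} cannot be reproved as written. Theorem~2.6 there gives the upper bound for long histories in the form $\frac12\cdot\frac{2^n}{2^n-1}$. This is false for all $h\ge n\ge7$, because a mixture of the two algorithms of that paper does better (Proposition~\ref{prop:better}). The limit $1/2$ is correct, and we prove it with the error term $(2+\ln n)/(2n)$. This correction, like all our theorem numbers for~\cite{KNR}, refers to the arXiv version. We have not compared it with the journal version. We do not revisit the random-order algorithms of that paper.

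\subsection{Further Related Work}

The Ramsey-type result used in~\cite{KNR} is due to Moran, Snir and Manber~\cite{MSM}. Gravin, Sun and Tang~\cite{GST} point out that applying it to randomized algorithms takes an additional discretization step, such as the one of Correa et al.~\cite{CDFS}. They also give an alternative to Ramsey's theorem: an inductively constructed distribution, over a range of tower size, whose values reveal almost nothing about their ranks. Its base case is the familiar random pair $\{i,i+1\}$. Our window is the obvious extension of that pair to $n+h$ values. It does not conceal ranks, and our point is that it gives the tight bound all the same.

Presenting an increasing sequence that ends at an unknown time is a folklore way to defeat a stopping rule, and~\cite{KNR} uses the same arrival order as we do. Our observation that a history set wins at most once is close to the \emph{conflicts} between instances that Correa et al.~\cite{CCFOT} use for a variant with independent sampling. They analyze comparison-based algorithms and appeal to~\cite{MSM} for general ones. We know of no earlier proof of the bound $h/(n+h-1)$ that avoids such a reduction.

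The rank-by-rank comparison in our lower bound follows the analysis of the single-sample prophet inequality by Rubinstein, Wang and Weinberg~\cite{RWW}. We adapt it from independent coin flips to a sample of fixed size.

\subsection{Organization of the paper}

Section~\ref{sec:adv} defines the problem and contains the entire proof, first for $h\le n-1$ and then for $h\ge n$. Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{apx:better} proves the correction, on which the main proof does not depend.

\section{Adversarial Order}\label{sec:adv}

Fix integers $n,h\ge1$, known to the player, and let $N=n+h$. The \emph{adversarial-order secretary problem with a sample of size $h$} ($h$-AO-SP) of~\cite{KNR} is played as follows.
\begin{enumerate}
\item The adversary chooses a set $\C$ of $N$ candidates with non-negative values. Ties are broken by a fixed rule, so $\C$ is totally ordered.
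\item The player sees the values of a uniformly random $h$-element subset $H\subseteq\C$. The candidates in $O=\C\setminus H$ are called \emph{online}.
\item Knowing $H$, the adversary arranges $O$ in a sequence $c_1,\dots,c_n$.
\item The player sees $c_1,c_2,\dots$ in turn. She may stop at any time and accept the current candidate, but she cannot return to an earlier one.
\end{enumerate}
We write $\ALG$ for the accepted value ($0$ if there is none) and $\OPT$ for the largest value in $O$. An algorithm, possibly randomized, is \emph{$c$-competitive} if $\E{\ALG}\ge c\cdot\E{\OPT}$ for every $\C$ and every ordering rule. By averaging, the same inequality then holds for randomized ordering rules.

Let $\alpha_1,\dots,\alpha_N$ denote the candidates from best to worst, and also their values. We use the falling factorial $(x)_k=x(x-1)\cdots(x-k+1)$, with $(x)_0=1$.

\subsection{Short History}

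\begin{algorithm}\label{alg:short}
Accept the first online candidate who is better than every member of $H$.
\end{algorithm}

\begin{theorem}\label{thm:short}
For $1\le h\le n-1$, Algorithm~\ref{alg:short} is $\frac{h}{n+h-1}$-competitive.
\end{theorem}

\begin{proof}
Let $A_k$ be the event that the best member of $H$ is $\alpha_{k+1}$, and let $B_k$ be the event that the best member of $O$ is $\alpha_k$. On $A_k$ the algorithm accepts one of $\alpha_1,\dots,\alpha_k$, whatever the order. Exactly one of $B_1,\dots,B_{h+1}$ occurs. For $1\le k\le h+1$, placing $\alpha_1,\alpha_2,\dots$ into $H$ or $O$ one at a time gives
\begin{equation}\label{eq:AB}
\Pr[A_k]=\frac{n\,(n-1)_{k-1}}{(N)_k}\cdot\frac{h}{N-k},
\qquad
\Pr[B_k]=\frac{n\,(h)_{k-1}}{(N)_k}.
\end{equation}
Since $n-1\ge h$, we have $\Pr[A_k]\ge\frac{h}{N-1}\Pr[B_k]$. The events $A_k$ are disjoint, so
\[
\E{\ALG}\ \ge\ \sum_{k=1}^{h+1}\alpha_k\Pr[A_k]\ \ge\ \frac{h}{N-1}\sum_{k=1}^{h+1}\alpha_k\Pr[B_k]\ =\ \frac{h}{N-1}\,\E{\OPT}.\qedhere
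\]
\end{proof}

The next theorem shows that this ratio is optimal.

\begin{theorem}\label{thm:window}
For all $n,h\ge1$, every $c$-competitive algorithm for the $h$-AO-SP has $c\le\frac{h}{n+h-1}$.
\end{theorem}

\begin{proof}
Let $L\ge2$ be an integer, and let each integer $i$ stand for a candidate of value $L^i$. Consider the $L$ instances
\[
\C_s=\{s-N+1,\dots,s\},\qquad s=1,\dots,L.
\]
Given $H\subseteq\C_s$ with $t=\max H$, the adversary presents $t+1,t+2,\dots,s$ in this order, and then the remaining online candidates.

Fix the random bits of the algorithm. There are $L\binom Nh$ pairs $(s,H)$ with $H\subseteq\C_s$ and $|H|=h$. Call a pair \emph{winning} if the algorithm accepts $s$ on instance $\C_s$ with history set $H$. We count the winning pairs in two steps.

\emph{Each set $H$ is in at most one winning pair.} If $(s,H)$ is winning, then $s>t$, and $s$ is the candidate at which the algorithm stops when it is given $H$ and then fed $t+1,t+2,\dots$. This candidate is determined by $H$.

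\emph{At most $(L+n)\binom{N-2}{h-1}$ sets $H$ are in a winning pair.} If $(s,H)$ is winning, then $s-n\le t\le s-1$. Hence $t$ is one of the fewer than $L+n$ integers $1-n,\dots,L-1$. The other $h-1$ members of $H$ are at least $s-N+1\ge t-N+2$, so they are among the $N-2$ integers just below $t$.

The fraction of pairs that are winning is therefore at most
\[
p=\frac{(L+n)\binom{N-2}{h-1}}{L\binom Nh}=\left(1+\frac nL\right)\frac nN\cdot\frac h{N-1}.
\]
This holds for every choice of the random bits. Averaging over them, we find an instance $\C_s$ on which the algorithm accepts $s$ with probability at most $p$. Every other candidate of $\C_s$ has value at most $L^{s-1}$, so $\E{\ALG}\le L^s(p+1/L)$. Since $s$ is online with probability $n/N$, we also have $\E{\OPT}\ge L^s\,n/N$. Thus
\[
c\le\left(1+\frac nL\right)\frac h{N-1}+\frac N{nL},
\]
and we let $L\to\infty$.
\end{proof}

\subsection{Long History}

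When $h\ge n$, the player can discard part of the history set.

\begin{algorithm}\label{alg:long}
Choose a uniformly random $(n-1)$-element subset $T\subseteq H$. Accept the first online candidate who is better than every member of $T$.
\end{algorithm}

\begin{theorem}\label{thm:long}
For $h\ge n$, Algorithm~\ref{alg:long} is $1/2$-competitive.
\end{theorem}

\begin{proof}
For $n=1$ the algorithm accepts the only online candidate. For $n\ge2$, condition on the set $T\cup O$. Then $T$ is a uniformly random $(n-1)$-element subset of it, and we are running Algorithm~\ref{alg:short} on this set with history set $T$. The proof of Theorem~\ref{thm:short} holds for every arrival order and gives the ratio $\frac{n-1}{2n-2}=\frac12$. Now average over $T\cup O$.
\end{proof}

The matching asymptotic bound uses the instances from the trade-off between adversarial and random order in~\cite[Section~4]{KNR}.

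\begin{theorem}\label{thm:half}
For all $n\ge2$ and $h\ge1$, every $c$-competitive algorithm for the $h$-AO-SP has $c\le\frac12+\frac{2+\ln n}{2n}$.
\end{theorem}

\begin{proof}
Let $\I$ have $qN=\lceil N\ln(n)/n\rceil$ candidates of value $1$, with all others of value $0$, and present $O$ in uniformly random order. Then $q\le(1+\ln n)/n$ and $\E{\OPT(\I)}\ge1-(1-q)^n\ge1-1/n$.

For a candidate $z$ of value $0$, let $r_z$ be the probability that the algorithm reaches round $n$, given that $c_n=z$. We claim that $r_z\ge c$. Form $\I_z$ by raising the value of $z$ to $M>1$. If $z$ is online, present it last, and present the other online candidates in uniformly random order. Given $z\in O$, everything the algorithm sees before round $n$ is distributed as in $\I$ given $c_n=z$. Hence $\E{\ALG(\I_z)}\le1+r_zMn/N$, while $\E{\OPT(\I_z)}\ge Mn/N$. Letting $M\to\infty$ proves the claim.

On $\I$, the algorithm therefore reaches round $n$ and finds a zero there with probability $\sum_z r_z/N\ge(1-q)c$. In that case it earns nothing, so
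\[
c\left(1-\frac1n\right)\le\E{\ALG(\I)}\le1-(1-q)c.
\]
Since $c\le1$, this gives $2c\le1+q+1/n\le1+(2+\ln n)/n$.
\end{proof}

This completes the proof of the main result. The error term in Theorem~\ref{thm:half} is within a factor $O(\ln n)$ of the truth, by the following proposition.

\begin{proposition}\label{prop:better}
For $h\ge n\ge2$, the $h$-AO-SP has a $\left(\frac12+\frac1{24n}\right)$-competitive algorithm.
\end{proposition}

The proof is in Appendix~\ref{apx:better}. For $n\ge7$ we have $2^n-1>12n$, so this ratio exceeds the bound $\frac12\cdot\frac{2^n}{2^n-1}=\frac12+\frac1{2(2^n-1)}$ stated in~\cite[Theorem~2.6]{KNR}. The argument given there treats conditioning on ``a specified candidate is online'' as the same as conditioning on ``some candidate of value $0$ is online''. These two conditions give different distributions for the number of online zeros, and the algorithm can infer that number from $H$.

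\section{Discussion}\label{sec:discussion}

For $h=n\ge2$, Theorem~\ref{thm:window} and Proposition~\ref{prop:better} show that the optimal ratio is $1/2+\Theta(1/n)$. When $h$ is much larger than $n$, our bounds on the excess over $1/2$ differ by a logarithmic factor, and we do not know its true order.

The proof of Theorem~\ref{thm:window} lets the algorithm use every number it sees, and only limits how many instances one sample can serve. It would be interesting to know which other impossibility results for sample-based algorithms can be proved in this way, without a reduction to comparison-based algorithms.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:better}}\label{apx:better}

By keeping a uniformly random $n$-element subset of $H$ and conditioning as in Theorem~\ref{thm:long}, we may assume that $h=n$. Run Algorithm~\ref{alg:short} with probability $1/3$ and Algorithm~\ref{alg:long} with probability $2/3$, and denote their profits by $\ALG_1$ and $\ALG_2$. All the bounds below hold for every arrival order.

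We start with Algorithm~\ref{alg:short}. Let $u_k=\Pr[\alpha_1,\dots,\alpha_k\in O]$, with $u_k=0$ for $k>n$. Since $h=n$, this is also the probability that $\alpha_1,\dots,\alpha_k\in H$. So the best online candidate is among the top $k$ with probability $1-u_k$. The algorithm accepts one of the top $k$ whenever $\alpha_1\in O$ and the top $k+1$ are not all online, which has probability $\frac12-u_{k+1}$. Put
\[
d_k=\left(\tfrac12-u_{k+1}\right)-\tfrac12(1-u_k)=\tfrac12u_k-u_{k+1}.
\]
For $k\le n$ we have $u_{k+1}=\frac{n-k}{2n-k}u_k$, so $d_k=\frac{k}{2(2n-k)}u_k\ge0$. For $k>n$ we have $d_k=0$. From $u_1=\frac12$ and $u_2=\frac{n-1}{2(2n-1)}$ we get $d_1=d_2=\frac1{4(2n-1)}\ge\frac1{8n}$. Summation by parts, with $\alpha_{N+1}=0$, gives
\begin{equation}\label{eq:first}
\E{\ALG_1}-\tfrac12\E{\OPT}\ \ge\ \sum_{k=1}^Nd_k(\alpha_k-\alpha_{k+1})\ \ge\ \frac{\alpha_1-\alpha_3}{8n}.
\end{equation}

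For Algorithm~\ref{alg:long}, condition on $T\cup O$. This set omits just one candidate, so its second best value is at least $\alpha_3$. Applying~\eqref{eq:AB} to this set, with history size $n-1$, gives $\Pr[A_k]=\frac{n-1}{2n-1-k}\Pr[B_k]\ge\frac12\Pr[B_k]$ for $1\le k\le n$. For $k=2$ we have $\Pr[B_2]=\frac n{2(2n-1)}\ge\frac14$, and therefore
\[
\Pr[A_2]-\tfrac12\Pr[B_2]=\frac{\Pr[B_2]}{2(2n-3)}\ge\frac1{16n}.
\]
Summing over $k$ as in Theorem~\ref{thm:short} and averaging over $T\cup O$, we obtain
\begin{equation}\label{eq:second}
\E{\ALG_2}-\tfrac12\E{\OPT}\ \ge\ \frac{\alpha_3}{16n}.
\end{equation}

One third of~\eqref{eq:first} plus two thirds of~\eqref{eq:second} shows that the mixture earns at least $\frac12\E{\OPT}+\frac{\alpha_1}{24n}$ in expectation. Since $\alpha_1\ge\E{\OPT}$, the proposition follows. \qed

\begin{thebibliography}{9}

\bibitem{CCFOT}
J.~Correa, A.~Cristi, L.~Feuilloley, T.~Oosterwijk, and A.~Tsigonias-Dimitriadis.
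\newblock The secretary problem with independent sampling.
\newblock In \emph{Proc.\ SODA}, 2021. arXiv:2011.07869.

\bibitem{CDFS}
J.~Correa, P.~D\"utting, F.~Fischer, and K.~Schewior.
\newblock Prophet inequalities for i.i.d.\ random variables from an unknown distribution.
\newblock In \emph{Proc.\ EC}, pages 3--17, 2019.

\bibitem{GST}
N.~Gravin, E.~Sun, and Z.~G. Tang.
\newblock Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity.
\newblock arXiv:2204.01418, 2022.

\bibitem{KNR}
H.~Kaplan, D.~Naori, and D.~Raz.
\newblock Competitive analysis with a sample and the secretary problem.
\newblock arXiv:1907.05350, 2019. Journal version: \emph{SIAM J.\ Comput.}, 54(6):1489--1513, 2025.

\bibitem{MSM}
S.~Moran, M.~Snir, and U.~Manber.
\newblock Applications of Ramsey's theorem to decision tree complexity.
\newblock \emph{J.\ ACM}, 32(4):938--949, 1985.

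\bibitem{RWW}
A.~Rubinstein, J.~Z. Wang, and S.~M. Weinberg.
\newblock Optimal single-choice prophet inequalities from samples.
\newblock In \emph{Proc.\ ITCS}, 2020. arXiv:1911.07945.

\end{thebibliography}

\end{document}
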